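# Hierarchical Federated Learning with Anonymous Users of Unequal Mobility: Minimax Rates and a Threshold at One Third

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL), a user that leaves its cell during a round loses its upload. When all users follow one mobility law, the bound of Dong, Yang, Feng, and Sun still gives a squared gradient norm of order $1/\sqrt{NT}$ for $N$ users and sufficiently many rounds $T$. We study how far this extends when staying probabilities are user-specific, unknown, and lie in $[a,b]\subset(0,1)$, and users are anonymous and stateless across handovers. We assume smooth non-convex losses, bounded gradients and noise variance, a fixed number (at least two) of local queries per round, and $T\ge N$. If departing users are replaced by independent newcomers, the minimax rate is $(NT)^{-\alpha}$ up to logarithms, where $\alpha=\min\{\frac12,\frac{2+2\theta}{6+\theta},\theta\}$ and $\theta$ is a harmonic measure determined by $[a,b]$. For a large fixed population with uniformly mixed handovers, the same rate is attainable, and it is optimal when $\theta\ge\sqrt6-2$ and $T\le N^2$. In both networks, the rate $1/\sqrt{NT}$ is attainable up to logarithms for every $b$ if and only if $a\ge1/3$.**

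## I. Introduction

Hierarchical federated learning (HFL) trains a model on data held by mobile users, who report to edge servers coordinated by a cloud. A user that changes cell before its local training ends cannot deliver the result. Dong, Yang, Feng, and Sun [1] analyzed this loss of participants. In their bound, mobility multiplies data heterogeneity by $1/p-1$, where $p$ is the staying probability. With the other system parameters fixed and the learning rate tuned, their Theorem 1 gives the rate $O(1/\sqrt{NT})$ for $T\ge N^3$.

That analysis gives every user the same transition matrix, so the users who stay are a fair sample of their cell. Pedestrians and drivers, however, differ in both mobility and data. The protocol of [1] neither tracks users between cells nor asks them to remember earlier cells. A server does observe how long each user remains connected, and this dwell time carries information about the user's mobility. We ask whether any algorithm can use it to recover the rate of [1].

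The answer depends on the range $[a,b]$ of the staying probabilities through one number $\theta\in(0,1)$. Under the model of Section II and the assumptions of Section III, our contributions are as follows.

1) For an open network, we determine the minimax rate up to logarithms over all randomized algorithms. Its exponent has three regimes, separated by $\theta=2/3$ and $\theta=\sqrt6-2$.
2) For a closed population, as in [1], with uniformly mixed handovers, we show that linear speedup fails when $\theta<2/3$. For $T\ge N^3$, the error is at least $1/\sqrt{N^{3\theta/2}T}$ up to logarithms.
3) We show that $\theta$ decreases to $\frac4\pi\arctan\sqrt a$ as $b\to1$. This places the threshold for the rate of [1] at $a=1/3$.

### A. Related Works

*1) Federated Learning with Mobile Users:* Markov mobility with lost uploads is analyzed in [1], [2], and the benefit of mixing data between cells in [3]. These works prove upper bounds for particular algorithms.

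*2) Federated Learning with Unknown Participation:* Unequal participation biases federated averaging. The bias can be removed, with linear speedup, if each user's participation history is available [4], [5]. Under arbitrary participation, an error floor is unavoidable [6]. Our setting lies between these cases. Convergence is possible, but its exponent depends on mobility.

*3) Estimating the Unseen:* Reweighting respondents by their observed availability goes back to Politz and Simmons [7]. Chebyshev polynomials, complex analysis, and the duality between linear estimators and two-point bounds are used for related scalar problems in [8], [9]. Our Lemmas 2, 3, and 5 follow that approach. It yields the exponent $\theta$, whereas the threshold $2/3$ and the middle regime come from non-convex optimization.

*4) Oracle Complexity:* Our hard losses build on the chains and radial compression of [10], the smooth selectors of [11], and the weakly hidden sign vectors of [12]. The bound $\Omega(1/\sqrt{NT})$, without a restriction to bounded gradients, follows from [11]. We exceed it by hiding each direction behind labels that dwell times barely predict. Our algorithm combines multilevel estimation [13] with the least-mean-squares potential argument [14].

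## II. System Model

### A. Network Setup

There is one cloud server and there are $M$ edge servers. As in [1], each edge server has a constant load. We therefore regard the network as $N$ *slots*, each attached to one server and occupied by one user.

A user of type $z$ has a loss $F_z$ and a staying probability $p_z\in[a,b]$, where $0<a<b<1$ are known. The population is an unknown, finitely supported distribution $\mu$ of types. The objective is

$$f(w)=\mathbb E_{z\sim\mu}F_z(w).\tag{1}$$

### B. Federated Model Training

Training lasts $T$ rounds, each of which is one edge interval.

*1) Local Updates:* Each user evaluates at most $\tau_{\rm e}$ stochastic gradients. A query point may depend on the server's instructions and on the user's earlier answers in that round.

*2) Edge Aggregation:* The answers are delivered if the user stays and are lost otherwise. The server sees which slots were vacated.

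*3) Cloud Aggregation:* Every $\tau_{\rm c}$ rounds, the servers share all their information. After round $T$, they jointly output a point $\hat w$.

An *algorithm* is any randomized rule for choosing the queries and the output. Users are *anonymous and stateless*: they supply only stochastic gradients, and carry no identifier or memory across a handover. The method of [1] is such an algorithm.

### C. User Mobility Model

In each round, a user of type $z$ stays with probability $p_z$, independently of everything else. We consider two ways of refilling the vacated slots.

- **Closed network.** There are $N$ users, initially in uniformly random order, and $\mu$ is their empirical distribution. The users who leave in a round are reassigned uniformly at random to the vacated slots.
- **Open network.** The initial types are independent draws from $\mu$. Each vacated slot receives an independent newcomer with law $\nu(z)\propto(1-p_z)\mu(z)$.

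Both processes are stationary, and the occupant of each slot has law $\mu$.

A *session* is the period during which one user holds one slot. Its *dwell time* $D$ is the number of rounds in which that user stays, so

$$\mathbb P_p(D=j)=(1-p)p^j,\qquad j\ge0.\tag{2}$$

A session with $D=0$ delivers nothing.

### D. The Impact of Unequal Mobility

Averaging the delivered updates weights type $z$ by $p_z$. To correct this, one may weight a report by $v(D)$, necessarily with $v(0)=0$. The mean weight $(1-p)\sum_jv(j)p^j$ should then be nearly constant on $[a,b]$, although it vanishes at $p=0$. The second moment is governed by $\sum_jv(j)^2b^j$, which measures the same power series on the circle of radius $\sqrt b$.

This leads to the following definition. Let $\mathbb D=\{\zeta\in\mathbb C:|\zeta|<\sqrt b\}$ and

$$\theta=\theta(a,b)=\mathbb P\big(\text{planar Brownian motion from }0\text{ leaves }\mathbb D\text{ before hitting }[a,b]\big).\tag{3}$$

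Equivalently, $\theta$ is the value at $0$ of the harmonic function on $\mathbb D\setminus[a,b]$ that equals $1$ on the circle and $0$ on the segment. In particular, $0<\theta<1$.

## III. Convergence Analysis

Fix positive constants $L,\sigma,G,\Delta$ and integers $\tau_{\rm e}\ge2$, $\tau_{\rm c}\ge1$.

**Assumption 1 (Lipschitz Gradient):** *Every $\nabla F_z$ is $L$-Lipschitz.*

**Assumption 2 (Bounded Noise):** *A query at $w$ returns an unbiased estimate $g_z(w)$ of $\nabla F_z(w)$ with variance at most $\sigma^2$. Its randomness is fresh and independent of mobility.*

**Assumption 3 (Bounded Gradients and Initial Gap):** *We have $\|\nabla F_z(w)\|\le G$ for all $z,w$, and $f(0)-\inf f\le\Delta$.*

Assumption 3 implies the upward and downward divergence bounds of [1] for every grouping of the users. Our hard losses therefore satisfy the assumptions that [1] places on the losses.

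Define the minimax error

$$\mathcal E(N,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat w)\|^2,\tag{4}$$

where the instances may have any dimension. Write $\Lambda=\log(NT)$. Implicit constants depend only on $a,b,L,\sigma,G,\Delta,\tau_{\rm e},\tau_{\rm c}$, and a tilde also hides powers of $\Lambda$.

**Throughout, $T\ge N$ and $NT$ is sufficiently large. For lower bounds in the closed network, $N$ is also sufficiently large.**

We begin with an analogue of the Chebyshev polynomials for the disc $\mathbb D$.

**Lemma 1:** *There is $R=R(a,b)>1$ such that, for every $n\ge1$, some function $C_n$, analytic near $\overline{\mathbb D}$ and real on the real axis, has the following properties.*

1) *$|C_n|\le1$ on $[a,b]$, $|C_n|=\Theta(R^n)$ on $\partial\mathbb D$, and $\frac12R^{n\theta}\le C_n(0)\le R^{n\theta}$.*
2) *Its zeros in $\overline{\mathbb D}$ are $n$ points $p_1,\dots,p_n\in(a,b)$, and $|C_n'(p_j)|=\Omega(n)$.*

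*Proof:* See Appendix A. ■

The Taylor coefficients of $C_n$ give weights that remove the bias.

**Lemma 2:** *Let $\kappa=2(1-\theta)/\theta$, and let $q(p)$ be either $1$ or $1/(1-p)$. For every $\beta\in(0,1]$ there are real weights $v_\beta(j)$, with $v_\beta(0)=0$, such that for all $p\in[a,b]$,*

$$|\mathbb E_pv_\beta(D)-q(p)|=O(\beta),\qquad \mathbb E_p[v_\beta(D)^2]=O(\beta^{-\kappa}).\tag{5}$$

*Proof:* See Appendix B. ■

The zeros of $C_n$ give a population whose bias is hard to detect.

**Lemma 3:** *For every $n\ge n_0(a,b)$ there is a distribution $\mu_n$ supported on $2n+2$ types $(p,y)\in[a,b]\times\{\pm1\}$, with $|\mathbb E[y\mid p]|\le\frac12$, such that*

$$\mathbb E_{\mu_n}y=\Theta(R^{-n\theta}),\qquad \iota:=\sum_{j\ge1}\mathbb P(D=j)\,\mathbb E[y\mid D=j]^2=O(nR^{-2n}).\tag{6}$$

*The second bound holds both under $\mu_n$ and under its newcomer law $\nu_n$.*

*Proof:* See Appendix C. ■

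Thus the *label* $y$ has a mean much larger than its correlation with the dwell times of sessions that report. We next use this population to hide many directions, which must be discovered in sequence.

**Lemma 4:** *Let $1\le B\le(NT)^{2/(6+\theta)}$. In the closed network, assume also that $B\le N$. Then*

$$\mathcal E(N,T)=\Omega\!\left(\frac{B^{(2-3\theta)/4}}{\Lambda^9\sqrt{NT}}\right).\tag{7}$$

*Proof:* See Appendix D. ■

For small $\theta$, a single hidden sign gives a stronger bound.

**Lemma 5:** *In the open network, $\mathcal E(N,T)=\Omega((NT\Lambda^2)^{-\theta})$. This holds even for one-dimensional convex losses with exact gradients.*

*Proof:* See Appendix E. ■

Both lower bounds allow $\tau_{\rm c}=1$. To match them, set

$$\alpha=\min\Big\{\frac12,\frac{2+2\theta}{6+\theta},\theta\Big\}=\begin{cases}1/2,&\theta\ge2/3,\\[2pt] \dfrac{2+2\theta}{6+\theta},&\sqrt6-2\le\theta\le2/3,\\[6pt] \theta,&\theta\le\sqrt6-2.\end{cases}\tag{8}$$

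**Lemma 6:** *In both networks, $\mathcal E(N,T)=O(\Lambda^3(NT)^{-\alpha})$.*

*Proof:* See Appendix F. ■

**Remark 1:** *A bias correction of size $\beta$ inflates the variance by $\beta^{-\kappa}$. It also varies slowly with the model, so it needs refreshing only once in $1/\beta$ steps. Its cost per step is proportional to $\beta^{1-\kappa}$, which stays bounded exactly when $\theta\ge2/3$.*

Combining the lemmas gives the main results.

**Theorem 1:** *Under Assumptions 1–3, with $\tau_{\rm e}\ge2$ and $T\ge N$, the open network satisfies*

$$\mathcal E(N,T)=\tilde\Theta\big((NT)^{-\alpha}\big).\tag{9}$$

*Proof:* Lemma 4 gives the exponent $1/2$ with $B=1$, and the exponent $(2+2\theta)/(6+\theta)$ with $B=(NT)^{2/(6+\theta)}$. Lemma 5 gives the exponent $\theta$. Lemma 6 matches the largest of these three lower bounds. ■

**Theorem 2:** *Under the same conditions, and for sufficiently large $N$, the closed network satisfies $\mathcal E(N,T)=\tilde O((NT)^{-\alpha})$. Moreover:*

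1) *This rate is optimal up to logarithms if $\theta\ge2/3$, or if $\theta\ge\sqrt6-2$ and $T\le N^2$.*
2) *If $T\ge N^3$, then $\mathcal E(N,T)=\tilde\Omega\big(1/\sqrt{N^{3\theta/2}T}\big)$.*

*Proof:* The upper bound is Lemma 6. For part 1, apply Lemma 4 with $B=1$ or with $B=(NT)^{2/(6+\theta)}$. The latter is at most $N$ when $T\le N^2$. For part 2, take $B=N$. ■

**Corollary 1:** *Fix $a\in(0,1)$. In either network, the bound $\mathcal E(N,T)=\tilde O(1/\sqrt{NT})$ for $T\ge N$ holds for every $b\in(a,1)$ if and only if $a\ge1/3$.*

*Proof:* By Theorems 1 and 2, the bound holds when $\theta\ge2/3$, and it fails along $T=N^3$ when $\theta<2/3$.

Rescale $\mathbb D$ to the unit disc. The segment becomes $[a/\sqrt b,\sqrt b]$, which increases to $(a,1)$ as $b\uparrow1$. Brownian motion almost surely misses the point $a$, so $\theta(a,b)$ decreases to the probability of reaching the unit circle before $[a,1)$.

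The map $\zeta\mapsto\sqrt{(a-\zeta)/(1-a\zeta)}$ sends this slit disc to the right half-disc and sends $0$ to $\sqrt a$. On the half-disc, the bounded harmonic function $\frac4\pi\operatorname{Re}\arctan\zeta$ equals $1$ on the semicircle and $0$ on the diameter. Hence

$$\theta(a,b)\downarrow\frac4\pi\arctan\sqrt a\qquad(b\uparrow1).\tag{10}$$

The limit is at least $2/3$ exactly when $\sqrt a\ge\tan(\pi/6)$, that is, when $a\ge1/3$. ■

## IV. Numerical Illustration

The table evaluates (8) and (10) in the limit $b\uparrow1$. It reports values of the formulas, and no training experiments were run.

| Smallest staying probability $a$ | 0.05 | 0.10 | 0.20 | 0.25 | 1/3 | 0.50 |
|---|---|---|---|---|---|---|
| Harmonic measure $\theta$ | 0.280 | 0.390 | 0.535 | 0.590 | 0.667 | 0.784 |
| Open-network exponent $\alpha$ | 0.280 | 0.390 | 0.470 | 0.483 | 0.500 | 0.500 |

For example, take $a=0.1$, $b$ close to $1$, and $T=N^3$. By Theorem 2, the worst-case error in a closed network is then at least of order $1/\sqrt{N^{0.59}T}$.

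## V. Conclusion

When anonymous, stateless users differ in mobility, the interplay of mobility and heterogeneity can change the exponent of the convergence rate. Under our assumptions, the rate of [1] can be recovered up to logarithms if every user stays with probability at least $1/3$. Below that value, sufficiently wide mobility ranges rule it out for every algorithm.

The open-network exponent is determined for all $a<b$. In the closed network with $\theta<2/3$, Theorem 2 leaves a gap when $\theta<\sqrt6-2$ or when $T$ is much larger than $N^2$. Lower bounds for handovers restricted to neighboring cells also remain open.

## Appendix A: Proof of Lemma 1

The domain $\Omega=\mathbb D\setminus[a,b]$ is doubly connected, and neither boundary component is a point. It therefore has a conformal map $\Psi$ onto an annulus $\{1<|\zeta|<R\}$, with the segment corresponding to the unit circle. This map is unique up to rotation [15], and it extends analytically across $\partial\mathbb D$ by reflection.

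Normalize so that $\Psi(0)>0$. Uniqueness gives $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$. Since $\log|\Psi|/\log R$ is the harmonic function that defines $\theta$, we have $\Psi(0)=R^\theta$.

The function $\varphi=(\Psi+\Psi^{-1})/2$ maps $\Omega$ bijectively onto the interior of an ellipse with $[-1,1]$ removed. Its imaginary part tends to zero at every point of the real diameter. By Schwarz reflection, $\varphi$ extends analytically to $\mathbb D$, and it sends $[a,b]$ into $[-1,1]$.

The extension is injective. Otherwise, two disjoint neighborhoods would have overlapping open images, and some point outside $[-1,1]$ would have two preimages in $\Omega$. Its image is thus simply connected and so contains $[-1,1]$. Hence $\varphi$ maps $[a,b]$ bijectively onto $[-1,1]$, with $|\varphi'|$ bounded below there.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, and put $C_n=\mathsf T_n\circ\varphi$. On $\Omega$ we have $C_n=(\Psi^n+\Psi^{-n})/2$. This and $|\mathsf T_n|\le1$ on $[-1,1]$ give part 1. The polynomial $\mathsf T_n$ has $n$ zeros in $(-1,1)$, and $|\mathsf T_n'|\ge n$ at each of them. This gives part 2.

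## Appendix B: Proof of Lemma 2

Take the least $n\ge1$ with $R^{-n\theta}\le\beta$, and define the weights by

$$\sum_{j\ge0}v_\beta(j)\zeta^j=\frac{q(\zeta)}{1-\zeta}\Big(1-\frac{C_n(\zeta)}{C_n(0)}\Big).$$

Then $v_\beta(0)=0$. By (2) and Lemma 1,

$$\mathbb E_pv_\beta(D)=q(p)\Big(1-\frac{C_n(p)}{C_n(0)}\Big)=q(p)+O(\beta).$$

Parseval's identity on $\partial\mathbb D$ gives

$$\mathbb E_p[v_\beta(D)^2]\le\sum_jv_\beta(j)^2b^j=O(R^{2n(1-\theta)})=O(\beta^{-\kappa}).$$

## Appendix C: Proof of Lemma 3

Give $p$ mass $1/(2n)$ at each zero $p_j$, and mass $1/2$ at $b$. Set

$$\mathbb E[y\mid p=p_j]=-\frac{c_0n}{p_jC_n'(p_j)},\qquad\mathbb E[y\mid p=b]=0.$$

By Lemma 1, a small constant $c_0>0$ keeps these means in $[-\frac12,\frac12]$.

For a polynomial $\Phi$, apply the residue theorem to $\Phi(\zeta)/(\zeta C_n(\zeta))$ on $\mathbb D$. This gives

$$\mathbb E_{\mu_n}[y\,\Phi(p)]=\frac{c_0\Phi(0)}{2C_n(0)}+O\Big(R^{-n}\max_{\partial\mathbb D}|\Phi|\Big).$$

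Since $\theta<1$, the choice $\Phi=1$ proves the first claim for large $n$.

For $j\ge1$, take $\Phi=(1-\zeta)\zeta^j$ and $\Phi=(1-\zeta)^2\zeta^j$. These show that $\mathbb E[y\mathbf 1\{D=j\}]=O(R^{-n}b^{j/2})$ under $\mu_n$ and $\nu_n$, respectively. Under either law, the atom at $b$ gives $\mathbb P(D=j)=\Theta(b^j)$. Therefore

$$\iota\le\sum_{j\ge1}\min\{b^j,O(R^{-2n})\}=O(nR^{-2n}).$$

## Appendix D: Proof of Lemma 4

### 1) Parameters and Population

Take the least $n\ge n_0$ with $R^{2n}\ge B$, so that $n=O(\Lambda)$. Set

$$d=\lceil\Lambda^2\rceil,\qquad r^2=\frac{B^{(2+\theta)/4}}{\Lambda^9\sqrt{NT}},\qquad W=\Big\lceil B^{(2-\theta)/4}\sqrt{T/N}\Big\rceil,\qquad J=\lceil T/W\rceil.$$

The hypotheses on $B$ and $T$ imply

$$r^2\le\frac1{B\Lambda^9},\qquad NWr^2\le\frac{2B}{\Lambda^9},\qquad Jr^2\le\frac{2B^{\theta/2}}{\Lambda^9}.\tag{11}$$

In the open network, use the population $\mu_n$.

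For the closed network, let $\Pi$ be the vector of type counts of the users who leave in one round. Let $\operatorname{Mult}(\Pi)$ be the probability that the same number of independent draws from $\nu_n$ has these counts.

Suppose first that the $N$ types are drawn independently from $\mu_n$. Given the number of leavers, their types are then independent with law $\nu_n$. Counting the possible vectors gives $\mathbb E[1/\operatorname{Mult}(\Pi)]\le(N+1)^{2n+2}$. By the inequalities of Markov and Chebyshev, we can therefore fix $N$ types such that

$$\mathbb E\frac1{\operatorname{Mult}(\Pi)}\le2(N+1)^{2n+2}\tag{12}$$

and their mean label is within $2/\sqrt N$ of $\mathbb E_{\mu_n}y$.

Let $\beta$ denote the mean label of the chosen population. In both networks, $\beta=\Theta(B^{-\theta/2})$. In the closed case this uses $B\le N$, $\theta<1$, and large $N$. By (11), $\beta Jr^2\le1$.

### 2) The Losses

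Draw $u_1,\dots,u_J$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $x=(x_1,\dots,x_J)\in(\mathbb R^d)^J$, write

$$t_j=\sqrt{1+\|x_j\|^2},\qquad\bar x_j=x_j/t_j,\qquad s_j=\langle u_j,\bar x_j\rangle,\qquad s_0=1.$$

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\gamma_0=1+2\|\psi'\|_\infty$ and $\xi=1/(2\sqrt{\gamma_0})$, and define

$$H(x)=\sum_{j=1}^J\big[\xi t_j-\psi(s_{j-1})(1+s_j)\big].$$

The first two derivatives of $s_j$ and $t_j$ are bounded by absolute constants, and $\nabla^2H$ is block tridiagonal. Thus $\|\nabla H\|=O(\sqrt J)$ and $\|\nabla^2H\|=O(1)$. Also, $H(0)-\inf H\le2J$. We claim that

$$s_J<\tfrac12\quad\Longrightarrow\quad\|\nabla H(x)\|\ge\xi^3.\tag{13}$$

Let $j$ be the first index with $s_j<\frac12$. The $j$-th block of the gradient is

$$h=\xi\bar x_j-\gamma(u_j-s_j\bar x_j)/t_j$$

for some $\gamma\in[1,\gamma_0]$. It satisfies

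$$\langle h,\bar x_j\rangle=\xi(1-t_j^{-2})-\gamma s_jt_j^{-3},\qquad-\langle h,u_j\rangle=\gamma(1-s_j^2)/t_j-\xi s_j.$$

If $t_j\ge1/\xi$, the first quantity is at least $\xi/2$. If $t_j<1/\xi$ and $s_j\le0$, the second is at least $t_j^{-3}\ge\xi^3$. If $t_j<1/\xi$ and $0<s_j<\frac12$, the second is at least $\xi/4$. Since $\xi\le\frac12$, this proves (13).

Next define the selectors

$$\chi_j=\psi(s_{j-1})\big(1-\psi(S_j)\big),\qquad S_j=\sum_{i\ge j}\psi(2s_i)^2.$$

On the closed support of $\chi_j$ we have $s_{j-1}\ge\frac14$ and $S_j\le\frac12$. The first inequality forces $S_i\ge1$ for all $1\le i<j$, so these supports are pairwise disjoint.

We have $\|\nabla S_j\|^2=O(S_j)$, and $\nabla^2S_j$ is block diagonal with bounded blocks. Hence $\chi_j$ and $\sum_j\chi_js_j$ are bounded by absolute constants, together with their first two derivatives.

For $V=(V_1,\dots,V_J)\in(\mathbb R^d)^J$, let

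$$\hat F(x;V)=\beta H(x)-\sum_j\chi_j(x)\langle V_j-\beta u_j,\bar x_j\rangle.\tag{14}$$

With $x=w/r$ and a small constant $\ell>0$, a user with label $y$ has the loss

$$F_y(w)=\ell r^2\Big[\beta H(x)-(y-\beta)\sum_j\chi_js_j\Big].$$

This user answers a query with $\ell r\nabla_x\hat F(x;V)$, where

$$V_j=yu_j+\varsigma Z_j,\qquad\varsigma^2=1/(dr^2),$$

and the $Z_j$ are fresh standard Gaussian vectors.

The answer is unbiased. At most one selector is active at any point, so its variance is $O(\ell^2r^2\varsigma^2d)=O(\ell^2)$. Each loss is $O(\ell)$-smooth and has gradient norm $O(\ell r(\beta\sqrt J+1))=O(\ell)$. Finally, $f(w)=\ell r^2\beta H(w/r)$ has initial gap at most $2\ell$. Thus Assumptions 1–3 hold for small $\ell$.

### 3) A Truncated Experiment

Divide the rounds into $J$ consecutive windows of length at most $W$. Let $\hat F_k$ be (14) with $u_k,\dots,u_J$ replaced by zero and with $V$ unchanged.

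On the open set $\{x:s_i<\frac18\text{ for all }i\ge k\}$, we have $\hat F=\hat F_k$. Indeed, on this set:

- The selectors with index below $k$ do not involve $u_k,\dots,u_J$.
- The terms containing $\psi(s_{j-1})$ vanish for $j>k$.
- We have $\chi_k=\psi(s_{k-1})$, so the two occurrences of $\beta s_k$ cancel.

In the *truncated experiment*, queries in window $k$ are answered using $\hat F_k$. Such an answer depends only on $x$, on $u_1,\dots,u_{k-1}$, and on at most one $V_j$. The index $j\le k$ is determined by $x$ and $u_1,\dots,u_{k-1}$.

Let $\mathcal B_k$ be the event that some delivered query in window $k$ has $s_i\ge\frac18$ for some $i\ge k$. We count the output as a delivered query of window $J$. Lost queries affect nothing later. If no $\mathcal B_k$ occurs, the true and truncated experiments therefore have the same output, and (13) applies to it. We will show that, in the truncated experiment,

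$$\mathbb P(\mathcal B_k)\le(NT)^{O(1)}e^{-\Omega(d)}.\tag{15}$$

### 4) What Mobility Reveals About the Labels

Fix $k$, and extend window $k$ backward by $d$ rounds. By stationarity, we may prepend idle rounds if necessary. The extended window has at most $W'=W+d\le2dW$ rounds.

Condition on $u_1,\dots,u_{k-1}$ and on the entire history before the extended window, including the types present at its start. Let $\mathcal M$ record all departures from all slots in the extended window. Let $\mathcal S$ be the set of sessions that begin after its first round and deliver at least once within it. The record $\mathcal M$ determines $\mathcal S$, and $|\mathcal S|\le NW'$.

Write $\mathbf y\in\{\pm1\}^{\mathcal S}$ for the labels of these sessions. Let $P$ be the law of $(\mathcal M,\mathbf y)$. Let $P_0$ be the corresponding law in the open network started from the same types, with newcomers drawn from $\nu_n$. Define

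$$\phi(\mathbf y)=2^{|\mathcal S|}P(\mathbf y\mid\mathcal M),\qquad\phi_0(\mathbf y)=2^{|\mathcal S|}P_0(\mathbf y\mid\mathcal M).$$

Under $P_0$, the labels are independent given $\mathcal M$. The mean $m_s$ of a label is $\mathbb E_{\nu_n}[y\mid D=j]$ for a completed session and $\mathbb E_{\nu_n}[y\mid D\ge j]$ for an unfinished one, where $j\ge1$ is the observed number of stays. Thus

$$\mathbb E_{P_0}\phi_0=\mathbb E_{P_0}\prod_{s\in\mathcal S}(1+m_s^2).$$

By Jensen's inequality, revealing the full dwell times of unfinished sessions can only increase this expectation. All sessions in $\mathcal S$ are among the first $W'$ newcomers of their slots, and these newcomers are independent. Hence

$$\mathbb E_{P_0}\phi_0\le(1+\iota)^{NW'}\le e^{K_0},\qquad K_0=NW'\iota=O(\Lambda NW'/B).\tag{16}$$

We now compare $P$ with $P_0$. In the closed network, every distinct arrangement of the leavers' types in the vacated slots is equally likely. Its probability is $1/\operatorname{Mult}(\Pi)$ times its probability in the open network. The likelihood ratio of a full path of types and departures is therefore $\prod_t1/\operatorname{Mult}(\Pi_t)$.

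In the closed network the $\Pi_t$ are independent and identically distributed. Marginalization does not increase $\chi^2$-divergence, so (12) gives

$$\mathbb E_P\frac{P(\mathcal M,\mathbf y)}{P_0(\mathcal M,\mathbf y)}\le e^{K_1},\qquad K_1=O(\Lambda^2W')=O(\Lambda^2NW'/B).\tag{17}$$

The last step uses $B\le N$. In the open network, $P=P_0$ and we take $K_1=0$.

Factor

$$\phi=\frac{P(\mathcal M,\mathbf y)}{P_0(\mathcal M,\mathbf y)}\cdot\frac{P_0(\mathcal M)}{P(\mathcal M)}\cdot\phi_0.$$

The middle factor has $P$-mean at most $1$. By Cauchy–Schwarz, (16), and (17), we have $\mathbb E_P\phi_0^{1/2}\le e^{(K_0+K_1)/2}$. Hölder's inequality with exponents $4,4,2$ now gives $\mathbb E_P\phi^{1/4}\le e^{(K_0+2K_1)/4}$. By Markov's inequality,

$$P(\phi>e^K)\le e^{-d},\qquad K=K_0+2K_1+4d.\tag{18}$$

### 5) What the Gradients Reveal About $u_k$

Except with probability $NW'b^d$, no slot has $d$ consecutive stays in the extended window. Condition on such a record $\mathcal M$. The sessions present at the start then end before window $k$, and every session in $\mathcal S$ delivers at most $d\tau_{\rm e}$ answers.

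For each $s\in\mathcal S$, supply $d\tau_{\rm e}$ vectors

$$X=y_s(1,u_k)+\varsigma Z\in\mathbb R^{1+d},$$

with independent standard Gaussian $Z$. One such vector simulates one answer. If the answer needs $V_k$, use the last $d$ coordinates. If it needs $V_j$ with $j<k$, multiply $u_j$ by the first coordinate and add independent Gaussian noise orthogonal to $u_j$.

The answers of the initial sessions involve only quantities on which we have conditioned, together with fresh noise. So all delivered queries in window $k$ are functions of the vectors $X$ and of independent randomness.

Consider the reference experiment in which every $X$ is replaced by $\varsigma Z$. There the queries are independent of $u_k,\dots,u_J$. Since $\|\bar x_i\|\le1$, Hoeffding's inequality and a union bound give

$$\mathbb P_{\rm ref}(\mathcal B_k)\le J(NW\tau_{\rm e}+1)e^{-d/128}.\tag{19}$$

Restrict the truncated experiment to the event $\{\phi\le e^K\}$, and put $\tilde\phi=\phi\mathbf 1\{\phi\le e^K\}$. Let $\mathcal L$ be the density of this restricted law with respect to the reference law. Set $\lambda=2\tau_{\rm e}d^2r^2$ and $\delta=\tanh\lambda$. For every value of $u_k$, Gaussian integration gives

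$$\mathbb E_{\rm ref}\mathcal L^2=\mathbb E_{\mathbf y,\mathbf y'}\big[\tilde\phi(\mathbf y)\tilde\phi(\mathbf y')e^{\lambda\langle\mathbf y,\mathbf y'\rangle}\big]=(\cosh\lambda)^{|\mathcal S|}\sum_{I\subseteq\mathcal S}\delta^{|I|}a_I^2.$$

Here $\mathbf y,\mathbf y'$ are independent and uniform on the cube, and the $a_I$ are the Fourier–Walsh coefficients of $\tilde\phi$.

Bonami's hypercontractive inequality [16, Ch. 9] states that $\sum_I\delta^{|I|}a_I^2\le\|\tilde\phi\|_{1+\delta}^2$ for $0\le\delta\le1$, with the norm taken under the uniform measure. Since $\|\tilde\phi\|_1\le1$ and $\tilde\phi\le e^K$, we obtain

$$\mathbb E_{\rm ref}\mathcal L^2\le\exp(\lambda^2NW'+2\lambda K).$$

By (11), $\lambda=O(1/(B\Lambda^5))$ and $\lambda NW'=O(B/\Lambda^3)$. By (16)–(18), the exponent is therefore $O(1/\Lambda)$, and $\mathbb E_{\rm ref}\mathcal L^2\le2$. Cauchy–Schwarz and (19) yield

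$$\mathbb P(\mathcal B_k)\le NW'b^d+e^{-d}+\sqrt{2J(NW\tau_{\rm e}+1)e^{-d/128}},$$

which proves (15).

Since $J\le T$ and $d\ge\Lambda^2$, with probability at least $1/2$ no $\mathcal B_k$ occurs. In that case, (13) gives $\|\nabla f(\hat w)\|\ge\ell r\beta\xi^3$. Some fixed choice of $u_1,\dots,u_J$ therefore has expected squared gradient norm $\Omega(\beta^2r^2)$, which is (7).

## Appendix E: Proof of Lemma 5

Let $F_y(w)=\ell(\sqrt{1+w^2}+yw/2)$ on $\mathbb R$, with exact gradients and a small constant $\ell$. Compare $\mu_n$ with the population obtained by flipping every label. With $\beta=\mathbb E_{\mu_n}y$, the derivatives of the two objectives differ by $\ell\beta$ at every point.

The algorithm's observations are determined by its own randomness and by the pairs $(D,y\mathbf 1\{D\ge1\})$ for the first $T$ sessions of each slot. These pairs are independent, and $D$ has the same law under both populations.

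Two signs with means $m$ and $-m$, where $|m|\le\frac12$, have Kullback–Leibler divergence at most $6m^2$. By Lemma 3, the total divergence is therefore $O(NTnR^{-2n})$.

Choose $n$ with $R^{2n}=\Theta(NT\Lambda^2)$. The divergence is then $O(1/\Lambda)$, so Pinsker's inequality bounds the total variation distance by $1/2$. Le Cam's two-point argument gives an error of $\Omega(\beta^2)=\Omega((NT\Lambda^2)^{-\theta})$ under one of the populations.

## Appendix F: Proof of Lemma 6

### 1) Probes

A *probe* asks a user for at most two stochastic gradients in one round. It then records the user's dwell time $D$, counted from that round. The gradients arrive exactly when $D\ge1$.

A *sweep* makes one probe in every slot and waits for all of them to finish.

- In the open network, it probes the next newcomer in each slot. Set $\omega=\nu$ and $q(p)=1/(1-p)$.
- In the closed network, it probes all current occupants simultaneously. Set $\omega=\mu$ and $q(p)=1$.

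Given the past, the probes in a sweep are independent, and their type distributions average to $\omega$. A *batch of size $k$* averages a statistic over $\lceil k/N\rceil$ sweeps. It is unbiased for the mean under $\omega$, and its variance is at most $1/k$ times the second moment under $\omega$.

In both networks,

$$\mathbb E_\omega[q(p_z)\nabla F_z]=\nabla\bar f,\qquad\bar f=c_\mu f,\qquad1\le c_\mu\le1/(1-b).$$

The algorithm does not need to know $c_\mu$.

### 2) Levels

Let $\epsilon=2^{-l_*}$ with $l_*=O(\Lambda)$, and put $\beta_l=2^{-l}$ for $0\le l\le l_*$. Using Lemma 2, define

$$h_0=v_1,\qquad h_l=v_{\beta_l}-v_{\beta_{l-1}}\ \ (l\ge1),\qquad\rho_l(z)=\mathbb E_{p_z}h_l(D)/p_z.$$

Then $|\rho_l|=O(\beta_l)$ and $\mathbb E_p[h_l(D)^2]=O(\beta_l^{-\kappa})$.

Give functions of $z$ the inner product $\langle\rho,\rho'\rangle=\mathbb E_\omega[p_z\rho(z)\rho'(z)]$, and define

$$\mathcal A_w\rho=\mathbb E_\omega[p_z\rho(z)\nabla F_z(w)].$$

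This operator has norm at most $G$, and its adjoint is $(\mathcal A_w^*e)(z)=\langle e,\nabla F_z(w)\rangle$. Moreover,

$$\Big\|\sum_l\mathcal A_w\rho_l-\nabla\bar f(w)\Big\|=O(\epsilon),\qquad\|\mathcal A_w\rho_l-\mathcal A_{w'}\rho_l\|=O(\beta_l\|w-w'\|).\tag{20}$$

### 3) Tracking One Level

Fix $l$, and write $\beta=\beta_l$ and $\rho=\rho_l$. We estimate $\mathcal A_w\rho$ at $\beta/\epsilon^2$ adaptively chosen points, with total expected squared error $O(\beta)$. We give two methods, each using $O(\beta/\epsilon^2)$ batches.

*Direct method.* At each point, average $h_l(D)g_z(w)$ over a batch of size $O(\beta^{-\kappa}/\epsilon^2)$. This statistic is observable because $h_l(0)=0$. The estimate is unbiased and has variance at most $\epsilon^2$. The batch sizes sum to

$$O(\beta^{1-\kappa}\epsilon^{-4}).\tag{21}$$

*Learned method.* Split the points into $m=\beta^2/\epsilon^2$ consecutive groups of $1/\beta$ points. Throughout group $i$, use the approximation

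$$\hat\rho_i=G^{-2}\sum_{j<i}\mathcal A_{x_j}^*e_j,$$

which is stored as the list of pairs $(x_j,e_j)$ defined below.

To estimate $\mathcal A_w\hat\rho_i$, each probe draws its own uniform index $j\in\{1,\dots,m\}$. It returns zero if $j\ge i$, and otherwise returns

$$G^{-2}m\,\mathbf 1\{D\ge1\}\,\langle e_j,g_z(x_j)\rangle\,g_z(w).$$

The two gradients have independent noise, so this statistic is unbiased. Its second moment is at most $(1+\sigma^2/G^2)^2m\sum_{j<i}\|e_j\|^2$. A batch of size $O(m^2)$ reduces the variance to at most

$$\frac1{4m}\sum_{j<i}\|e_j\|^2.\tag{22}$$

We report such an estimate at every point of group $i$.

At the end of the group, choose $x_i$ uniformly among its points. Let $e_i$ be a fresh direct estimate of $\mathcal A_{x_i}\rho$ minus a fresh estimate of $\mathcal A_{x_i}\hat\rho_i$. Put

$$U=\sum_{i=1}^m\mathbb E\|\mathcal A_{x_i}(\rho-\hat\rho_i)\|^2,\qquad Y=\sum_{i=1}^m\mathbb E\|e_i\|^2.$$

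Both are finite, by induction on $i$. Unbiasedness and (22) give $Y\le U+m\epsilon^2+Y/4$. We also have

$$\|\rho-\hat\rho_{i+1}\|^2\le\|\rho-\hat\rho_i\|^2-2G^{-2}\langle\mathcal A_{x_i}(\rho-\hat\rho_i),e_i\rangle+G^{-2}\|e_i\|^2.$$

Taking expectations and summing gives $2U\le G^2\|\rho\|^2+Y$. Since $m\epsilon^2=\beta^2$ and $\|\rho\|=O(\beta)$, the two inequalities imply $U,Y=O(\beta^2)$.

Because $x_i$ is uniform in its group, the total expected squared error of the reported estimates is at most

$$\frac U\beta+\frac\beta{\epsilon^2}\cdot\frac Y{4m}=O(\beta).$$

The batch sizes sum to

$$O\Big(m\frac{\beta^{-\kappa}}{\epsilon^2}+\frac\beta{\epsilon^2}m^2\Big)=O\big(\beta^{2-\kappa}\epsilon^{-4}+\beta^5\epsilon^{-6}\big).\tag{23}$$

*Choice of method.* Let $\beta_*=\epsilon^{\theta/(1+\theta)}$, so that

$$\beta_*^{1-\kappa}\epsilon^{-4}=\beta_*^5\epsilon^{-6}=\epsilon^{-(6+\theta)/(1+\theta)}.$$

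Use the direct method when $\beta\ge\beta_*$, and the learned method otherwise. Each term in (21) and (23) is monotone in $\beta\in[\epsilon,1]$, and $2+\kappa=2/\theta$. At every level, the batch sizes therefore sum to

$$O\big(\epsilon^{-4}+\epsilon^{-(6+\theta)/(1+\theta)}+\epsilon^{-2/\theta}\big)=O(\epsilon^{-2/\alpha}).\tag{24}$$

### 4) Descent

Starting from $w_0=0$, take $\epsilon^{-2}$ steps $w_{t+1}=w_t-\eta\hat g_t$. Here $\hat g_t$ is the sum of the latest estimates of all levels, and level $l$ is refreshed at $w_t$ whenever $2^l$ divides $t$. Output $w_t$ for a uniformly chosen $t\in\{0,\dots,\epsilon^{-2}-1\}$.

Let $Q=\sum_t\mathbb E\|w_{t+1}-w_t\|^2$. Each estimate of level $l$ is used $1/\beta_l$ times, so its estimation errors contribute $O(1)$ to the sum of expected squared errors. By (20) and Cauchy–Schwarz on each block of $1/\beta_l$ steps, the staleness of that level contributes $O(Q)$. The bias in (20) contributes $O(1)$. Applying Cauchy–Schwarz across the $O(\Lambda)$ levels gives

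$$\sum_t\mathbb E\|\hat g_t-\nabla\bar f(w_t)\|^2=O\big(\Lambda^2(1+Q)\big).$$

For $\eta\le(1-b)/(2L)$, smoothness gives

$$\bar f(w_{t+1})\le\bar f(w_t)-\frac\eta2\|\nabla\bar f(w_t)\|^2-\frac{\|w_{t+1}-w_t\|^2}{4\eta}+\frac\eta2\|\hat g_t-\nabla\bar f(w_t)\|^2.$$

Take $\eta=c/\Lambda$ with a small constant $c$, and sum over $t$. The terms in $Q$ have a nonpositive total, so $\sum_t\mathbb E\|\nabla\bar f(w_t)\|^2=O(\Lambda^2)$. Since $c_\mu\ge1$,

$$\mathbb E\|\nabla f(\hat w)\|^2=O(\Lambda^2\epsilon^2).\tag{25}$$

### 5) Number of Rounds

There are $O(\epsilon^{-2})$ batches in total. By (24), they require $O(\Lambda\epsilon^{-2/\alpha}/N+\epsilon^{-2})$ sweeps.

With probability at least $1-1/(NT)$, every run of consecutive stays during the $T$ rounds has length $O(\Lambda)$. Each sweep then takes $O(\Lambda)$ rounds, including the wait for cloud aggregation.

Choose $\epsilon^2$ between $C\Lambda(NT)^{-\alpha}$ and $4C\Lambda(NT)^{-\alpha}$, where $C$ is a large constant. Since $\alpha\le1/2$ and $T\ge N$, the procedure then finishes within $T$ rounds. If it does not finish, output $0$, which adds at most $G^2/(NT)$ to the expected error. Equation (25) now proves the lemma.

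## References

[1] W. Dong, H. H. Yang, C. Feng, and C. Sun, "Hierarchical federated learning: The interplay of user mobility and data heterogeneity."

[2] C. Feng, H. H. Yang, D. Hu, Z. Zhao, T. Q. S. Quek, and G. Min, "Mobility-aware cluster federated learning in hierarchical wireless networks," *IEEE Trans. Wireless Commun.*, vol. 21, no. 10, pp. 8441–8458, 2022.

[3] T. Chen *et al.*, "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv:2401.09656, 2024.

[4] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," in *Proc. ICLR*, 2024.

[5] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Efficient federated learning against heterogeneous and non-stationary client unavailability," arXiv:2409.17446, 2024.

[6] H. Yang, X. Zhang, P. Khanduri, and J. Liu, "Anarchic federated learning," in *Proc. ICML*, 2022.

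[7] A. Politz and W. Simmons, "An attempt to get the 'not at homes' into the sample without callbacks," *J. Amer. Statist. Assoc.*, vol. 44, 1949.

[8] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, no. 2, pp. 857–883, 2019.

[9] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, pp. 165–214, 2023.

[12] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

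[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, no. 3, pp. 607–617, 2008.

[14] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, no. 3, pp. 604–619, 1996.

[15] L. V. Ahlfors, *Complex Analysis*, 3rd ed. McGraw-Hill, 1979.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.
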